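\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\dist}{\mathcal{Q}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\LARGE \bf
An Elementary Proof of the Hewing--Zeilinger Closed-Loop Error Bound
for Stochastic Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we give a short, self-contained proof of a theorem of Hewing
  and Zeilinger on stochastic model predictive control (MPC) of linear systems.
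  For i.i.d.\ central convex unimodal disturbances and zero initial error, the
  theorem states that the closed-loop error of their controller lies in any
  convex symmetric set with at least the probability predicted at the initial
  time. Earlier proofs quote Anderson's inequality and closure theorems for
  unimodal distributions, which go back to the Brunn--Minkowski inequality.
  The present proof needs none of these results. Its central step is a volume
  comparison that holds trivially up to a constant factor, together with an
  integral identity that replaces this factor by its square root.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Stochastic model predictive control (MPC) commonly enforces chance constraints
by planning a nominal trajectory and reserving a margin for the error around
it. Under unbounded disturbances, the plan cannot always be restarted from the
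measured state. If it is restarted only when this is feasible, the error evolves
nonlinearly, and a margin computed from the linear prediction needs a separate
justification.

Existing work deals with this in two ways. \emph{Indirect feedback} schemes never
reset the nominal state, so that the error remains linear~\cite{Hewing2020}.
Schemes with a \emph{conditional reset}, as in~\cite{Farina2013}, call for a
comparison between the closed-loop error and the predicted error. Hewing and
Zeilinger proved such a comparison for central convex unimodal disturbances and
convex symmetric sets~\cite[Thm.~3]{Hewing2018}. K\"ohler and
Zeilinger~\cite[Prop.~3]{Koehler2022} extended it to interpolated initial states,
and theirs is the most concise earlier proof known to us. The variance argument
in~\cite{Schlueter2023} addresses only Gaussian disturbances and slabs.

Both~\cite{Hewing2018} and~\cite{Koehler2022} exchange closed-loop steps for
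predicted steps, one at a time. The difficulty lies in showing that a shift
cannot make a sum of propagated disturbances more likely to fall in a convex
symmetric set. For this, both papers quote that central convex unimodality is
preserved by linear maps and by convolution, and that it implies monotone
unimodality~\cite{Dharmadhikari1976,Dharmadhikari1988}. The last two facts derive
from theorems of Sherman~\cite{Sherman1955} and Anderson~\cite{Anderson1955},
and through them from the Brunn--Minkowski inequality.

This paper proves~\cite[Thm.~3]{Hewing2018} under its original hypotheses
without that chain of results. We stack the disturbances into one vector instead
of convolving their distributions, so that the probability in question becomes
a normalized volume of a section of a convex set. We then show in a few lines
that the central section is the largest, because the best constant $c$ in this
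comparison is finite and satisfies $c \leq \sqrt{c}$. The simplification lies in
these two steps. The exchange over time is that of~\cite{Hewing2018}, and, as
in~\cite{Koehler2022}, it is carried out without conditioning on the active mode.
The only outside tools are elementary convexity, Fubini's theorem, inner
regularity and basic facts on weak convergence~\cite{Billingsley1999}. The
average cost bound of~\cite{Hewing2018} is a separate result and is not treated
here.

Section~\ref{sec:preliminaries} fixes the setting and proves the volume
comparison, which Section~\ref{sec:PRS} applies to the predicted error.
Section~\ref{sec:MPC} recalls the controller and proves the theorem.
An example follows in Section~\ref{sec:example}, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

As in~\cite{Hewing2018}, $e(k)$ denotes a closed-loop quantity and $e_i$ a
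predicted one. A set $\set{S}$ is symmetric if $\set{S} = -\set{S}$, and a convex
body is a compact convex set with nonempty interior. For
$\set{C} \subset \mathbb{R}^d$, we write $|\set{C}|$ for the $d$-dimensional volume
and $\mathbf{1}_{\set{C}}$ for the indicator function. The Pontryagin difference
is $\set{A} \ominus \set{B} = \{a \mid a + \set{B} \subseteq \set{A}\}$.

\subsection{Considered System}

The plant is
\begin{equation}\label{eq:system}
  x(k\!+\!1) = Ax(k) + Bu(k) + w(k) \, ,
\end{equation}
where $x(k) \in \mathbb{R}^{n_x}$, $u(k) \in \mathbb{R}^{n_u}$, the initial state
is deterministic, and the $w(k) \sim \dist^w$ are i.i.d. For given convex sets
$\set{X}$ and $\set{U}$, the controller should achieve
\begin{equation}\label{eq:chance}
  \Pr(x(k) \in \set{X}) \geq p_x \, , \quad \Pr(u(k) \in \set{U}) \geq p_u
\end{equation}
at every time $k \geq 0$.

\subsection{Multivariate Unimodality}

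\begin{definition}[Central Convex Unimodality~\cite{Dharmadhikari1976}]
\label{def:ccu}
  A distribution on $\mathbb{R}^{n_x}$ is central convex unimodal if it is a
  weak limit of finite mixtures of uniform distributions on symmetric convex
  bodies.
\end{definition}

Such a distribution need not have a density or finite moments. We work directly
from the definition, using one geometric fact.

\begin{lemma}[Central Section]\label{lm:section}
  Let $\set{S} \subset \mathbb{R}^m \times \mathbb{R}^d$ be compact, convex and
  symmetric, with sections $\set{S}_x = \{y \mid (x,y) \in \set{S}\}$. Then
  $|\set{S}_x| \leq |\set{S}_0|$ for every $x \in \mathbb{R}^m$.
\end{lemma}
\begin{proof}
  Fix $m$, $d$ and $x$. If $y \in \set{S}_x$, then $(-x,-y) \in \set{S}$, and
  taking midpoints gives $\frac12(\set{S}_x - y) \subseteq \set{S}_0$. Thus
  $|\set{S}_x| \leq 2^d |\set{S}_0|$, which also holds if $\set{S}_x$ is empty.
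  Hence there is a smallest constant $c \in [0,2^d]$ such that
  \[
    |\set{S}_x| \leq c \, |\set{S}_0|
  \]
  for \emph{all} compact convex symmetric $\set{S}$.

  Given such an $\set{S}$ and $t \in \mathbb{R}^d$, the set
  \[
    \set{S}^t = \big(\set{S} + (0,t)\big) \cap \big(\set{S} - (0,t)\big)
  \]
  is compact and convex. It is also symmetric, since negation swaps the two
  translates. The substitution $(y,t) \mapsto (y-t,y+t)$ gives
  \begin{align}
    \int |\set{S}^t_x| \, dt
    &= \iint \mathbf{1}_{\set{S}_x}(y-t) \, \mathbf{1}_{\set{S}_x}(y+t) \, dy \, dt
      \nonumber \\
    &= 2^{-d} |\set{S}_x|^2 \, , \label{eq:square}
  \end{align}
  and likewise with $0$ in place of $x$. Integrating
  $|\set{S}^t_x| \leq c \, |\set{S}^t_0|$ over $t$ therefore yields
  $|\set{S}_x|^2 \leq c \, |\set{S}_0|^2$. As $\set{S}$ was arbitrary and $c$ is
  minimal, $c \leq \sqrt{c}$, that is, $c \leq 1$.
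\end{proof}

\begin{remark}
  The statement of Lemma~\ref{lm:section} is classical and is usually deduced
  from the Brunn--Minkowski inequality, see~\cite{Gardner2002}. The substitution
  in~\eqref{eq:square} is borrowed from Brascamp and Lieb's proof of
  Pr\'ekopa's theorem~\cite{Brascamp1975}, where it is combined with a
  one-dimensional argument and induction on the dimension. Comparing an optimal
  constant with its own square is familiar from the tensor power trick and from
  Ball's inequality for Brascamp--Lieb constants, see~\cite{Bennett2020}. We do
  not know of an earlier source that combines these ideas as above.
\end{remark}

\section{Probabilistic Reachable Sets}
\label{sec:PRS}

\subsection{Definitions}

For a feedback gain $K$ and $A_K = A + BK$, the predicted error is
\begin{equation}\label{eq:predicted}
  e_{i+1} = A_K e_i + w_i \, , \quad e_0 = 0 \, ,
\end{equation}
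with i.i.d.\ $w_i \sim \dist^w$.

\begin{definition}[Probabilistic Reachable Set~\cite{Hewing2018}]
  A probabilistic reachable set (PRS) of level $p$ is a set $\set{R}$ with
  $\Pr(e_n \in \set{R}) \geq p$ for all $n \geq 0$.
\end{definition}

\subsection{Shifts of the Predicted Error}

The next lemma is the instance of Anderson's inequality that the earlier proofs
obtain from~\cite{Dharmadhikari1976,Dharmadhikari1988}.

\begin{lemma}\label{lm:shift}
  Let $\dist^w$ be central convex unimodal and let $\set{R}$ be compact, convex
  and symmetric. For all $x \in \mathbb{R}^{n_x}$ and $n \geq 0$,
  \begin{equation}\label{eq:shift}
    \Pr(x + e_n \in \set{R}) \leq \Pr(e_n \in \set{R}) \, .
  \end{equation}
\end{lemma}
\begin{proof}
  The case $n = 0$ holds because $x \in \set{R}$ implies $0 \in \set{R}$. For
  $n \geq 1$, write $e_n = GW$ with $G = [A_K^{n-1}, \ldots, A_K, I]$ and the
  stacked vector $W = (w_0,\ldots,w_{n-1})$.

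  If $W$ is uniform on a symmetric convex body $\set{C}$, then
  $\Pr(x + GW \in \set{R}) = |\set{S}_x|/|\set{C}|$ for the compact convex
  symmetric set
  \[
    \set{S} = \{(x,y) \mid y \in \set{C}, \ x + Gy \in \set{R}\} \, ,
  \]
  and Lemma~\ref{lm:section} gives~\eqref{eq:shift}. If $\dist^w$ is a finite
  mixture as in Definition~\ref{def:ccu}, the law of $W$ is a finite mixture of
  uniform distributions on products of symmetric convex bodies,
  so~\eqref{eq:shift} follows by averaging.

  In general, choose such mixtures converging weakly to $\dist^w$. Their
  $n$-fold products converge to the law of $W$, so the corresponding errors
  $e_n^{j}$ converge in distribution to $e_n$. The closed
  $\epsilon$-neighborhood $\set{R}_\epsilon$ of $\set{R}$ is compact, convex and
  symmetric, and contains $\set{R}$ in its interior. The portmanteau theorem and
  the case already proved give
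  \begin{align*}
    \Pr(x + e_n \in \set{R})
    &\leq \liminf_{j} \Pr(x + e_n^{j} \in \set{R}_\epsilon) \\
    &\leq \limsup_{j} \Pr(e_n^{j} \in \set{R}_\epsilon) \\
    &\leq \Pr(e_n \in \set{R}_\epsilon) \, .
  \end{align*}
  Letting $\epsilon \downarrow 0$ proves~\eqref{eq:shift}.
\end{proof}

\section{Stochastic MPC using Probabilistic Reachable Sets}
\label{sec:MPC}

\subsection{MPC Formulation \& Conditional Update}

The controller of~\cite{Hewing2018} maintains a nominal state $z(k)$ and applies
\begin{equation}\label{eq:input}
  u(k) = v(k) + Ke(k) \, , \quad e(k) = x(k) - z(k) \, .
\end{equation}
Here $v(k)$ is the first input of the solution to
\begin{equation}\label{eq:MPC}
\begin{aligned}
  \min \ \ & \Vert z_N \Vert_{Q_f}^2
     + \sum_{i=0}^{N-1} \big( \Vert z_i \Vert_Q^2 + \Vert v_i \Vert_R^2 \big) \\
  \text{s.t.} \ \ & z_{i+1} = Az_i + Bv_i \, , \ \ z_0 = z(k) \, , \ \
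     z_N \in \set{Z}_f \, , \\
  & z_i \in \set{X} \ominus \set{R}_x \, , \ \ v_i \in \set{U} \ominus K\set{R}_u \, ,
\end{aligned}
\end{equation}
where $i = 0,\ldots,N\!-\!1$, the weights are positive definite, and $\set{R}_x$,
$\set{R}_u$ are PRS of levels $p_x$, $p_u$. Under the feedback $v = Kz$, the
terminal set $\set{Z}_f$ is invariant and both tightened constraints hold on it.
With $z_1(k) = Az(k) + Bv(k)$, the nominal state is updated by
\begin{equation}\label{eq:update}
  z(k\!+\!1) =
  \begin{cases}
    x(k\!+\!1) & \text{if this makes~\eqref{eq:MPC} feasible,} \\
    z_1(k) & \text{otherwise.}
  \end{cases}
\end{equation}

\begin{assumption}[Initial Feasibility]\label{ass:feasible}
  The controller starts from $z(0) = x(0)$, and~\eqref{eq:MPC} is feasible there.
\end{assumption}

Problem~\eqref{eq:MPC} then remains feasible, since the previous input sequence,
shifted and extended by $Kz_N$, is admissible from $z_1(k)$. As is implicit
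in~\cite{Hewing2018}, the minimum is taken to be attained, and the control law
and the sets involved to be measurable.

\subsection{Closed-Loop Chance Constraint Satisfaction}

Equations~\eqref{eq:system} and~\eqref{eq:input} give
$x(k\!+\!1) = z_1(k) + A_K e(k) + w(k)$. The two cases of~\eqref{eq:update} thus
amount to
\begin{equation}\label{eq:reset}
  e(k\!+\!1) \in \{ \, 0, \ A_K e(k) + w(k) \, \} \, .
\end{equation}
Moreover, $e(k)$ is a function of $w(0),\ldots,w(k\!-\!1)$ and hence independent of
$w(k)$. Together with $e(0) = 0$, these are the only properties of the controller
used in the next proof.

\begin{theorem}[{Hewing and Zeilinger~\cite[Thm.~3]{Hewing2018}}]\label{thm:main}
  Suppose that $\dist^w$ is central convex unimodal and that
  system~\eqref{eq:system} is controlled by~\eqref{eq:input}--\eqref{eq:update}
  under Assumption~\ref{ass:feasible}, so that $e(0) = e_0 = 0$. Then
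  \[
    \Pr(e(k) \in \set{R}) \geq \Pr(e_k \in \set{R})
  \]
  for every convex symmetric set $\set{R}$ and every $k \geq 0$.
\end{theorem}
\begin{proof}
  First let $\set{R}$ be compact, and put
  \[
    h_n(x) = \Pr(A_K^n x + e_n \in \set{R}) \, .
  \]
  By Lemma~\ref{lm:shift}, $h_n$ is maximal at $0$. If $w \sim \dist^w$ is
  independent of $e_n$, then $A_K^n w + e_n$ has the law of $e_{n+1}$, so
  $\E h_n(A_K x + w) = h_{n+1}(x)$. Using~\eqref{eq:reset} and then the
  independence of $e(j)$ and $w(j)$, we obtain for all $j, n \geq 0$
  \begin{align*}
    \E h_n(e(j\!+\!1)) &\geq \E h_n(A_K e(j) + w(j)) \\
    &= \E h_{n+1}(e(j)) \, .
  \end{align*}
  Applying this $k$ times gives $\E h_0(e(k)) \geq h_k(0)$, which is the claim.

  For general $\set{R}$, let $\set{F} \subseteq \set{R}$ be compact. The convex
  hull $\set{D}$ of $\set{F} \cup (-\set{F})$ is compact and symmetric, and
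  $\set{F} \subseteq \set{D} \subseteq \set{R}$. The claim for $\set{D}$ gives
  $\Pr(e(k) \in \set{R}) \geq \Pr(e_k \in \set{F})$. By inner regularity, the
  supremum of the right-hand side over $\set{F}$ is $\Pr(e_k \in \set{R})$.
\end{proof}

\begin{corollary}[{\cite[Cor.~1]{Hewing2018}}]
  If, in the setting of Theorem~\ref{thm:main}, the PRS $\set{R}_x$ and
  $\set{R}_u$ are convex and symmetric, then the closed loop
  satisfies~\eqref{eq:chance}.
\end{corollary}
\begin{proof}
  By the constraints of~\eqref{eq:MPC} at $i = 0$, the event
  $e(k) \in \set{R}_x$ implies $x(k) \in \set{X}$, and $e(k) \in \set{R}_u$ implies
  $u(k) \in \set{U}$. By Theorem~\ref{thm:main}, these events have probability at
  least $p_x$ and $p_u$, respectively.
\end{proof}

\begin{remark}\label{rm:interpolation}
  The proof also covers the interpolated update
  of~\cite[Prop.~3]{Koehler2022}, in which~\eqref{eq:reset} becomes
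  $e(k\!+\!1) = \lambda(k)(A_K e(k) + w(k))$, with $\lambda(k) \in [0,1]$ a
  measurable function of $w(0),\ldots,w(k)$. The changes are listed in the
  Appendix.
\end{remark}

\section{Example}
\label{sec:example}

A scalar example shows that Theorem~\ref{thm:main} can hold with equality even
though resets occur. Take $A = B = 1$, $K = -1$, $x(0) = 0$ and
$w(k) \sim \mathcal{N}(0,1)$, with $N = 1$, $\set{Z}_f = \{0\}$,
$\set{X} = \set{U} = [-2,2]$ and $\set{R}_x = \set{R}_u = [-1,1]$, which are PRS of
level $0.68$. Problem~\eqref{eq:MPC} is feasible exactly when $|z(k)| \leq 1$,
and then $v(k) = -z(k)$. Hence $z_1(k) = 0$ and $x(k\!+\!1) = w(k)$, so the error is
reset exactly when $|w(k)| \leq 1$. For $k \geq 1$, $r \geq 0$ and
$w \sim \mathcal{N}(0,1)$, it follows that
\begin{align*}
  \Pr(|e(k)| \leq r) &= \Pr(|w| \leq \max\{r,1\}) \, , \\
  \Pr(|e_k| \leq r) &= \Pr(|w| \leq r) \, .
\end{align*}
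The inequality is strict for $r < 1$ and an equality for $r \geq 1$.

\section{Conclusions}
\label{sec:conclusions}

We proved the closed-loop error bound of Hewing and Zeilinger for all i.i.d.\
central convex unimodal disturbances and all convex symmetric sets, starting
from the definition of unimodality. Stacking the disturbances removes the need
for closure theorems, and the identity~\eqref{eq:square} takes the place of the
Brunn--Minkowski inequality.

\section*{Appendix}

\begin{proof}[Proof of Remark~\ref{rm:interpolation}]
  Fix $\lambda \in [0,1]$ and let $\theta = (1+\lambda)/2 \geq 1/2$. In
  Lemma~\ref{lm:section}, every $y \in \set{S}_x$ gives
  \[
    \theta \set{S}_x - (1-\theta) y \subseteq \set{S}_{\lambda x} \, ,
  \]
  so $|\set{S}_x| \leq 2^d |\set{S}_{\lambda x}|$. Since~\eqref{eq:square} also holds
  at $\lambda x$, the best constant in this comparison again satisfies
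  $c \leq \sqrt{c}$, and $|\set{S}_x| \leq |\set{S}_{\lambda x}|$. The proof of
  Lemma~\ref{lm:shift}, with the right-hand side shifted by $\lambda x$, now yields
  \[
    \Pr(x + e_n \in \set{R}) \leq \Pr(\lambda x + e_n \in \set{R}) \, .
  \]
  Thus $h_n(\lambda x) \geq h_n(x)$ for all $x$ and all $\lambda \in [0,1]$. In
  particular, $h_n(e(j\!+\!1)) \geq h_n(A_K e(j) + w(j))$ for every realization,
  and the rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
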